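# Exact Policy Recovery in Offline RL: A Necessary and Sufficient Condition, and the Hardness of Instance Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which tabular Markov decision processes (MDPs) allow an optimal policy to be recovered from corrupted, heavy-tailed data, and whether an efficient algorithm can tell. Chen et al. (2024) gave a sufficient condition based on the action gap. They asked for a necessary and sufficient condition and for better sample complexity. We first give an instance-wise condition that is necessary and sufficient up to constants in an explicit range of corruption levels. A polynomial-time learner attains it. We then show that the condition is NP-hard to check: in the worst case, no efficient test improves on the action gap by more than a constant factor. Finally, we show that the same obstacle has an exponential effect on sample complexity. With $A$ actions and horizon $H$, every efficient PAC learner needs $A^{\Omega(H)}$ times as many samples as an exhaustive learner on some tabular MDP, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even with clean data and online access. It answers an open question of Al-Marjani, Tirinzoni, and Kaufmann (2023) in the negative.

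## 1 Introduction

Offline reinforcement learning (RL) learns a policy from a fixed dataset. If an $\epsilon$-fraction of the data is corrupted, values cannot be estimated consistently. Chen et al. (2024) observed that an optimal *policy* can still be found. When the reward noise has $(1+\gamma)$-th moment at most $\sigma^{1+\gamma}$, it suffices that
$$H\big(\sigma\epsilon^{\frac{\gamma}{1+\gamma}}+\epsilon H\big)\lesssim\Delta. \tag{1}$$
Here $\Delta$ is the smallest action gap *among states that an optimal policy visits*.

The leading factor $H$ in (1) can be wasteful. If two policies soon reach the same state distribution, later errors affect both equally and cancel. What matters is how far a suboptimal policy can move the state distribution. This depends on its decisions at states that optimal policies never visit, which are exactly the states that $\Delta$ ignores. We show that these decisions can encode a hard constraint satisfaction problem.

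Our contributions are as follows.

1. **A necessary and sufficient condition (Theorem 1).** We define the *fragility* of an MDP, its largest weighted change of occupancy per unit of suboptimality. Below a constant, one efficient learner recovers an optimal policy without knowing $\epsilon$. Above another constant, every consistent learner fails on that very MDP.

2. **The action gap is the best checkable condition (Theorem 2).** It is NP-hard to distinguish MDPs on which (1) is necessary from MDPs on which its leading factor $H$ can be removed.

3. **Efficient tabular RL cannot be instance-optimal (Theorem 3).** For learners that must decide when they have enough data, polynomial running time costs a factor $A^{\Omega(H)}$ in samples. Against our benchmark, $A^{\Theta(H)}$ is the right order. In terms of the number of states $S$, the cost exceeds $2^{(\log S)^{1-\zeta}}$ for every $\zeta\in(0,1)$, unless NP has randomized quasi-polynomial algorithms.

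## 2 Related Work

**Corruption-robust offline RL:** Zhang et al. (2022) bound the suboptimality caused by corruption. Wang, Cui, and Du (2022) study exact recovery from clean data, and Chen et al. (2024) prove (1). Poisoning attacks that force a target policy are studied by Ma et al. (2019) and Rakhsha et al. (2020). We ask when any attack succeeds on a given MDP.

**Instance-dependent PAC RL:** Al Marjani and Proutiere (2021) derive a non-convex lower bound on sample complexity and work with a relaxation. Wagenmaker and Jamieson (2022) and Narang et al. (2024) obtain refined bounds in terms of occupancies and their differences, using algorithms that enumerate policies. Al-Marjani, Tirinzoni, and Kaufmann (2023) prove a lower bound that the first of these algorithms nearly attains, and ask whether an efficient algorithm can attain it. Kone and Jamieson (2026) approach the problem through posterior sampling. Theorem 3 does not exclude optimality in the limit $\delta\to0$. It excludes optimality with polynomial lower-order terms.

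**Hardness in uncertain MDPs:** Exact regret and near-optimality questions are hard for rectangular uncertainty sets (Engelen et al. 2026; Song and Marrero 2026). So is evaluating the regret lower bound of communicating MDPs (Boone and Maillard 2025). We prove large inapproximability factors and turn them into lower bounds for learners.

**Techniques:** Fragility is a weighted, inverted form of the sharpness constant of a linear program (Burke and Ferris 1993). We adapt to $\epsilon$ by the method of Lepski (1991). Our gadget adapts the partition systems used for set cover (Lund and Yannakakis 1994; Feige 1998).

## 3 Preliminary

**MDP formulation:** An MDP $M$ has horizon $H$, a fixed initial distribution, and $S$ states. Each state belongs to one step and has at most $A$ actions. Let $\mathcal X$ be the set of state-action pairs. A pair $x=(s,a)$ produces a reward with mean $r_x\in[0,1]$ and, independently, a next state with law $P_x$. We write $V^*,Q^*$ for the optimal values and $\Delta_x=V^*(s)-Q^*(x)$. For $u\in\mathbb R^{\mathcal X}$, the MDP $M+u$ has the same transitions and mean rewards $r+u$.

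**Performance measure:** Let $d^\pi_x$ be the probability that policy $\pi$ visits $x$. Let $\mathcal D$ be the polytope of these occupancy vectors over randomized policies. The suboptimality of $d\in\mathcal D$ is
$$\mathrm{SubOpt}(d)=\max_{d'\in\mathcal D}r\cdot(d'-d)=\sum_xd_x\Delta_x.$$
A policy is *optimal* if this is zero. Let $\mathcal D^*$ be the set of optimal occupancies, and assume $\mathcal D^*\ne\mathcal D$. The *action gap* $\Delta$ is the least positive $\Delta_{(s,a)}$ over states $s$ visited by some optimal policy.

**Heavy tails and corruption:** Fix $\gamma\in(0,1]$ and $\sigma>0$, and put
$$\beta=\frac{\gamma}{1+\gamma},\qquad \rho=\sigma\epsilon^\beta.$$
Let $\mathcal M_\sigma$ be the class of MDPs whose rewards satisfy $\mathbb E|R_x-r_x|^{1+\gamma}\le\sigma^{1+\gamma}$. The dataset has $N$ i.i.d. tuples per step. As in Chen et al. (2024), an $\epsilon$-adversary sees the data and overwrites at most an $\epsilon$-fraction of the rewards and of the next states of each pair. To isolate the effect of corruption, Theorems 1 and 2 assume that every pair has positive sampling probability, however small.

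**Definition 1 (Recovery).** *A learner* recovers $M$ at level $\epsilon$ *if, against every $\epsilon$-adversary, its output is optimal with probability tending to 1 as $N\to\infty$. It is* consistent *if it recovers every MDP in $\mathcal M_{2\sigma}$ at level 0.*

Consistency rules out learners with a built-in answer. The factor 2 keeps $M\in\mathcal M_\sigma$ away from the boundary of the class.

**Trimmed mean:** We use Theorem 3 of Chen et al. (2024). Let $\epsilon<1/32$ and $n>96\log(4/\delta)$. Given $n$ rewards of which at most an $\epsilon$-fraction is corrupted, the trimmed mean at level $\epsilon$ has error at most $C_\gamma\sigma\big(\epsilon^\beta+(\log(8/\delta)/n)^\beta\big)$ with probability at least $1-\delta$. We take $C_\gamma\ge1$ and set $K_\gamma=12C_\gamma$.

## 4 Necessary and Sufficient Condition for Exact Policy Recovery

We first measure how far corruption can move one Bellman backup in each direction:
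$$g_x^\pm=\max\{\pm(p-P_x)\cdot V^*:\ \mathrm{TV}(p,P_x)\le\epsilon\},\qquad b_x^\pm=\rho+g_x^\pm.$$
Let $b$ be the largest of the numbers $b^\pm_x$, so that $\rho\le b\le\rho+\epsilon H$. For $z\in\mathbb R^{\mathcal X}$ with positive and negative parts $z^+,z^-$, put
$$\|z\|_\epsilon=\sum_x(b_x^+z_x^++b_x^-z_x^-).$$

**Definition 2 (Fragility).**
$$\Lambda(M,\epsilon)=\sup_{d\in\mathcal D\setminus\mathcal D^*}\frac{\min_{d^*\in\mathcal D^*}\|d-d^*\|_\epsilon}{\mathrm{SubOpt}(d)}.$$

**Algorithm 1: Robust plug-in value iteration**

1. For each pair with $n$ samples and each level $\epsilon_j=2^{-j}\in[n^{-1/2},1/64]$, form the interval of radius $4C_\gamma\sigma\epsilon_j^\beta$ around the trimmed mean at level $\epsilon_j$.
2. Intersect these intervals in order of decreasing level, stopping before the intersection becomes empty. Let $\hat r_x$ be any point of the result, clipped to $[0,1]$.
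3. Let $\hat P_x$ be the empirical next-state law. Run value iteration on $\hat M=(\hat r,\hat P)$ and return a greedy policy $\hat\pi$.

**Theorem 1 (Optimality condition).** *Algorithm 1 is consistent. Let $M\in\mathcal M_\sigma$, and suppose that $0<\rho\le1$ and $\epsilon Hb\le\rho/100$.*

*(a) If $\Lambda(M,\epsilon)<1/(2K_\gamma)$, then Algorithm 1 recovers $M$ at level $\epsilon$.*

*(b) If $\Lambda(M,\epsilon)>7$, then no consistent learner recovers $M$ at level $\epsilon$.*

Ties and unvisited states are allowed. For $\sigma\ge1$, the condition $\epsilon Hb\le\rho/100$ holds whenever $\epsilon\le H^{-4/3}/200$.

The proof uses two lemmas. The first is the standard device of rewriting a change of model as a change of rewards.

**Lemma 1.** *Let $M'=(r',P')$. Suppose $u_x=r'_x-r_x+(P'_x-P_x)\cdot V$ for all $x$, where $V$ is the optimal value function of either $M'$ or $M+u$. Then $M'$ and $M+u$ have the same $Q^*$.*

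*Proof.* We have $r_x+u_x+P_x\cdot V=r'_x+P'_x\cdot V$. So $V$ solves the optimality equations of both MDPs, with the same action values. ∎

**Lemma 2.** *Let $M\in\mathcal M_\sigma$ and $\epsilon>0$. Suppose $M'$ has $r'_x\in[0,1]$, $|r'_x-r_x|\le\rho/3$ and $\mathrm{TV}(P'_x,P_x)\le\epsilon/2$ for all $x$. If $M$ and $M'$ have no common optimal policy, then no consistent learner recovers $M$ at level $\epsilon$.*

*Proof.* The adversary converts each next state into a draw from $P'_x$ by a maximal coupling. Independently, it replaces each reward with probability $\epsilon/2$ by $r_x+2(r'_x-r_x)/\epsilon$. It stays within its budget with probability tending to 1, and otherwise does nothing.

If $Z$ indicates a replacement, the new reward satisfies
$$R'-r'_x=(1-Z)(R-r_x)+(Z-\epsilon/2)\cdot2(r'_x-r_x)/\epsilon.$$
This has mean zero and $L^{1+\gamma}$ norm at most $\sigma+\frac23\rho(\epsilon/2)^{-\beta}\le2\sigma$. Up to an event of vanishing probability, the learner therefore sees clean data from $M'\in\mathcal M_{2\sigma}$. By consistency its output is optimal for $M'$, and hence not for $M$. ∎

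**Proof of Theorem 1.** Apply the trimmed-mean bound with $2\sigma$ and $\delta=1/n$, and let $\epsilon\le1/64$. With probability tending to 1, every interval of level $\epsilon_j\ge\epsilon$ contains $r_x$. The point chosen in Step 2 then lies in the last such interval, whose level is at most $2\max(\epsilon,n^{-1/2})$. Hence
$$|\hat r_x-r_x|\le K_\gamma\rho+o(1),\qquad \mathrm{TV}(\hat P_x,P_x)\le\epsilon+o(1). \tag{2}$$
Let $\hat V$ be the optimal value function of $\hat M$, and put $\hat u_x=\hat r_x-r_x+(\hat P_x-P_x)\cdot\hat V$. By Lemma 1, $\hat\pi$ is optimal in $M+\hat u$. Therefore
$$\mathrm{SubOpt}(d^{\hat\pi})\le\hat u\cdot(d^{\hat\pi}-d^*)\quad\text{for all }d^*\in\mathcal D^*. \tag{3}$$
If $\epsilon=0$, then $\hat u\to0$ in probability. There are finitely many deterministic policies, so consistency follows.

*(a)* The hypotheses give $\epsilon\le1/100$. By (2), up to $o(1)$,
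$$\hat r_x-r_x+(\hat P_x-P_x)\cdot V^*\in[-K_\gamma b_x^-,\ K_\gamma b_x^+].$$
Backward induction gives $\|\hat V-V^*\|_\infty\le K_\gamma Hb+o(1)$. Replacing $V^*$ by $\hat V$ thus changes the displayed expression by at most $2K_\gamma\epsilon Hb+o(1)$, which is eventually below $K_\gamma\rho$. So $\hat u_x\in[-2K_\gamma b_x^-,2K_\gamma b_x^+]$.

Now (3) gives $\mathrm{SubOpt}(d^{\hat\pi})\le2K_\gamma\Lambda\,\mathrm{SubOpt}(d^{\hat\pi})$, which forces the suboptimality to be zero.

*(b)* Let $U$ be the box $\prod_x[-\omega_x^-,\omega_x^+]$, where
$$\omega_x^+=\Big(\frac{\rho(1-r_x)}3+\frac{g_x^+}2-\epsilon Hb\Big)^+,\qquad \omega_x^-=\Big(\frac{\rho r_x}3+\frac{g_x^-}2-\epsilon Hb\Big)^+.$$
We first find a harmful $u\in U$. For $z=d-d^*$ we have $\sum_xz_x=0$ and $r\cdot z\le0$. So
$$\sum_x\big((1-r_x)z_x^++r_xz_x^-\big)=\tfrac12\|z\|_1-r\cdot z\ge\tfrac12\|z\|_1.$$
It follows that
$$\max_{u\in U}u\cdot z\ge\Big(\frac16-\frac1{100}\Big)\rho\|z\|_1+\frac12\sum_x(g_x^+z_x^++g_x^-z_x^-)\ge\frac{\|z\|_\epsilon}7.$$
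Since $\Lambda>7$, some $d$ satisfies $\min_{d^*}\max_{u\in U}u\cdot(d-d^*)>\mathrm{SubOpt}(d)$. By the minimax theorem, one $u\in U$ works for all $d^*$. Thus no optimal policy of $M$ is optimal in $M+u$.

We next realize $u$ by corruption. Let $V$ be the optimal value function of $M+u$. Since $\|u\|_\infty\le b$, we have $\|V-V^*\|_\infty\le Hb$. Suppose $u_x>0$, and let $p$ attain $g_x^+$. The choice $r'_x=r_x+\rho(1-r_x)/3$ and $P'_x=(p+P_x)/2$ gives
$$r'_x-r_x+(P'_x-P_x)\cdot V\ge\omega_x^+\ge u_x.$$
Move $(r'_x,P'_x)$ linearly toward $(r_x,P_x)$ until the left side equals $u_x$. Treat $u_x<0$ symmetrically, and leave pairs with $u_x=0$ unchanged.

By Lemma 1, the resulting $M'$ has the same $Q^*$ as $M+u$. An optimal policy of $M'$ is greedy at every state that it visits in $M'$. Since $P'_x\ge P_x/2$, these include all states that it visits in $M$. It is therefore optimal in $M+u$, and so not in $M$. Lemma 2 completes the proof. ∎

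## 5 Hardness Results

Algorithm 1 attains the threshold without computing it. We now show that computing it is hard, and that a learner which must know when it has succeeded pays for this in samples.

### 5.1 Warm-up: steering a distribution

A *projection game* is a bipartite multigraph without isolated vertices, with left alphabet $\Sigma$, right alphabet $\Sigma'$, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge. Labelings $\ell,\ell'$ of the two sides satisfy $e=(i,j)$ if $\phi_e(\ell(i))=\ell'(j)$. The *value* is the largest fraction of edges that can be satisfied. We use the PCP theorem with parallel repetition.

**Fact 1 (Arora et al. 1998; Raz 1998).** *There is $c_0\ge1$ such that, for each integer $t\ge2$, it is NP-hard to distinguish games of value 1 from games of value at most $1/t$, with alphabets of size at most $t^{c_0}$.*

Fix an integer $q\ge2$. A *cell* is a pair $y=(j,\psi)$ of a right vertex and a map $\psi:\Sigma'\to\mathbb Z_q$. Let $\nu$ be the law under which $j$ is the right end of a uniform edge and $\psi$ is uniform. For a *target* $k\in\mathbb Z_q$, the gadget runs as follows.

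1. The agent moves to the left end $i$ of a uniform edge. Call this law $\lambda$.
2. The agent chooses a label $a\in\Sigma$.
3. A uniform edge $e=(i,j)$ at $i$ is drawn. The agent moves to the cell $(j,\psi)$, where $\psi$ is uniform subject to $\psi(\phi_e(a))=k$.

A deterministic strategy is a left labeling $\ell$. Let $p_{k,\ell}$ be the resulting law of the cell.

**Lemma 3.**

*(a) If $k$ is uniform and the label is chosen independently of $k$, the cell has law $\nu$.*

*(b) If $\ell,\ell'$ satisfy all edges, then $p_{k,\ell}$ is supported on $Y_k=\{(j,\psi):\psi(\ell'(j))=k\}$. The sets $Y_k$ partition the cells, and $\nu(Y_k)=1/q$.*

*(c) If the value is at most $1/t$, then $\sum_yp_{k,\ell}(y)^2/\nu(y)\le1+(q-1)/t$ for all $k$ and $\ell$.*

*Proof.* Parts (a) and (b) follow from the definition. For (c), let $f_j(c)$ be the fraction of edges $e=(i,j)$ at $j$ with $\phi_e(\ell(i))=c$. Then
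$$\frac{p_{k,\ell}(j,\psi)}{\nu(j,\psi)}=\sum_cf_j(c)\cdot q\,\mathbb 1\{\psi(c)=k\}.$$
Under $\nu$, the variables $q\,\mathbb 1\{\psi(c)=k\}$ are independent, with mean 1 and variance $q-1$. The second moment of the ratio is therefore
$$1+(q-1)\,\mathbb E_j\sum_cf_j(c)^2\le1+(q-1)\,\mathbb E_j\max_cf_j(c).$$
The last expectation is the fraction of edges satisfied by $\ell$ and the best right labeling. ∎

### 5.2 Corrupted data: the action gap cannot be improved efficiently

**Theorem 2 (Hardness of the optimality condition).** *Fix $H\ge100$ and a rational $\Delta\in(0,1/2]$. Among MDPs with horizon $H$, action gap $\Delta$ and deterministic rewards, it is NP-hard to distinguish the following cases.*

- ***Robust:*** *Algorithm 1 recovers $M$ whenever $\rho+\epsilon H\le\Delta/(6K_\gamma)$.*
- ***Fragile:*** *No consistent learner recovers $M$ whenever $H(\rho+\epsilon H)\ge40\Delta$.*

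Take $H$ large and $H(\rho+\epsilon H)=40\Delta$. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time sufficient condition must then reject some MDP that tolerates a bias $\Omega(H/K_\gamma)$ times larger.

*Proof.* Use Fact 1 with $t=H^2$, and let $q=2$. The start state has two actions.

- *Safe* pays $1/2+\Delta$, waits one step, and reaches a cell drawn from $\nu$ at step 3.
- *Enter* runs the gadget with target 0 and also reaches a cell at step 3.

From step 3 on, there is one action and the cell does not change. All other rewards on these paths are $1/2$. We add two unreachable absorbing chains, $\top$ with reward 1 and $\bot$ with reward 0. Safe gives the only optimal occupancy $d^*$, and the action gap is $\Delta$.

*Value at most $1/H^2$.* Lemma 3(c) and Cauchy–Schwarz give $\|p_{0,\ell}-\nu\|_1\le1/H$. So every entering policy has $\|d-d^*\|_1\le4+(H-2)/H\le5$. The hypothesis of the robust case gives $\epsilon\le1/64$, so (2) yields $\|\hat u\|_\infty\le K_\gamma(\rho+\epsilon H)+o(1)$. If $\hat\pi$ entered, (3) would give $\Delta\le5\Delta/6+o(1)$. Hence $M$ is robust.

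*Value 1.* Put $\rho'=\min(\rho,1)/3$ and $\epsilon'=\min(\epsilon,1/H)/2$. Define $M'$ by the following changes from step 3 on.

- At cells of $Y_0$, raise the reward by $\rho'$ and move to $\top$ with probability $\epsilon'$.
- At cells of $Y_1$, lower the reward by $\rho'$ and move to $\bot$ with probability $\epsilon'$.

The step-3 values change by $+G$ on $Y_0$ and by $-G$ on $Y_1$, where
$$G=\sum_{h=0}^{H-3}\Big[(1-\epsilon')^h\rho'+\frac{1-(1-\epsilon')^h}2\Big].$$
Each summand is at least $\max(\rho',h\epsilon'/4)$. So $G\ge\frac H{17}\min\{1,\max(\rho,\epsilon H)\}$, which exceeds $\Delta$ when $H(\rho+\epsilon H)\ge40\Delta$.

The value of safe is unchanged, since $\nu(Y_0)=\nu(Y_1)$. Entering with a satisfying labeling gains $G$. Thus every optimal policy of $M'$ enters, and $M$ is fragile by Lemma 2. ∎

### 5.3 Main results: an exponential cost in samples

We now take clean data with Bernoulli rewards. The proofs also apply to unit-variance Gaussian rewards with means in $[0,1]$.

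Data arrive in *rounds* of one sample per step. An *offline* learner receives pairs drawn from $\mu$, the occupancy of the uniformly random policy. An *interactive* learner chooses the pairs, which covers both online episodes and simulators.

The learner is given $\eta\le1/16$ and $\delta\le1/8$, decides when to stop, and outputs a deterministic policy. Write $L=\log(1/\delta)$.

- It is *PAC* if, on every MDP, it outputs a policy with suboptimality above $\eta$ with probability at most $\delta$.
- Its *cost* on $M$ is the least $N$ such that it stops within $N$ rounds with probability at least $3/4$. This is at most four times its expected number of rounds.
- It is *efficient* if round $N$ takes time $\mathrm{poly}(S,A,H,1/\eta,L,N)$.

Corruption is governed by a weighted $\ell_1$ norm of occupancies, and sampling error by a weighted $\ell_2$ norm. With $0/0=0$, define
$$\chi(M)=\max_\pi\sum_x\frac{(d^\pi_x)^2}{\mu_x}.$$
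Cauchy–Schwarz and the bound $d^\pi\le A^H\mu$ give $H\le\chi\le HA^H$.

**Definition 3 (Overhead).** *A learner has* overhead $K$ *if there are constants $C\ge1$ and $\theta\in(0,1]$ such that its cost is always at most $K(\chi L/\eta^2+\mathrm{Rem})$, where*
$$\mathrm{Rem}=\big(\chi SAH\log\tfrac1\eta\big)^C\big(L^{1-\theta}\eta^{-2}+L^C\eta^{\theta-2}\big).$$

The remainder allows arbitrary polynomial terms that are of lower order in either $L$ or $1/\eta$.

**Theorem 3 (Price of efficiency).**

*(a) Some offline PAC learner has overhead $O(H^3)$.*

*(b) Some efficient offline PAC learner has overhead $O(H^3A^H)$.*

*(c) There are absolute constants $c,A_0,H_0>0$ with the following property. Fix any power of two $A\ge A_0$ and any $H\ge H_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient PAC learner, even an interactive one, has overhead $A^{cH}$ on MDPs with these parameters.*

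*(d) Fix $\zeta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no efficient PAC learner, even an interactive one, has overhead $\mathrm{poly}(A,H)\,2^{(\log S)^{1-\zeta}}$.*

By (a), a learner within a factor $K$ of the best PAC learner on every instance has overhead $O(KH^3)$. So (d) rules out efficient instance optimality even up to $\mathrm{poly}(A,H,\log S)$ factors.

The lower bound of Al-Marjani, Tirinzoni, and Kaufmann (2023) minimizes, over exploration distributions, a worst-case weighted squared distance between occupancies. Choosing $\mu$ shows that it is $O(\chi L/\eta^2)$. Thus no efficient learner attains it with polynomial lower-order terms.

The upper bounds use a joint confidence set. Let $n_x$ be the number of samples of $x$ after $N$ rounds, and let $\bar M$ be the empirical model. Put
$$D_x(M',M'')=|r'_x-r''_x|+\mathrm{TV}(P'_x,P''_x),$$
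$$B_N=16\big(L+|\mathcal X|(S+2+2\log(N+2))\big).$$
Let $\mathcal C_N$ be the set of MDPs $M'$ with $\sum_xn_xD_x(\bar M,M')^2\le B_N$.

**Lemma 4 (Confidence bound).** *With probability at least $1-\delta$, $M\in\mathcal C_N$ for all $N$. For offline data and a fixed $N\ge40H^3\chi B_N/\eta^2$, with probability at least $1-2\delta$ we also have the following: every policy's value in every $M'\in\mathcal C_N$ is within $\eta/2$ of its value in $M$.*

*Proof.* Draw an infinite sequence of samples for each pair in advance, and fix a vector of counts $(n_x)$. Then $\sqrt{n_x}\,D_x(\bar M,M)$ is a maximum of at most $2^{S+1}$ centered subGaussian variables with variance proxy 4, one for each sign and each set of next states. Hence
$$\mathbb E\exp(n_xD_x^2/16)\le2^{S+2}.$$
By independence across pairs and Markov's inequality, $\sum_xn_xD_x^2$ exceeds $B_{\max_xn_x}$ with probability at most $\delta\prod_x\frac1{(n_x+1)(n_x+2)}$. These bounds sum to $\delta$ over all count vectors. Since $n_x\le N$, the first claim follows.

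Let $E=\{x:n_x<N\mu_x/2\}$. A fixed set $F$ of pairs at one step receives fewer than $N\mu(F)/2$ samples with probability at most $e^{-N\mu(F)/8}$. A union bound over at most $2^{|\mathcal X|}$ sets gives, with probability at least $1-\delta$,
$$\mu(E)\le8H(L+|\mathcal X|)/N\le HB_N/(2N).$$
Assume both events, and let $M'\in\mathcal C_N$. The triangle inequality gives $\sum_xn_xD_x(M,M')^2\le4B_N$. Since $D_x(M,M')\le2$,
$$\sum_x\mu_xD_x(M,M')^2\le8B_N/N+4\mu(E)\le10HB_N/N.$$
The values of $\pi$ in $M'$ and $M$ differ by $\sum_xd_x^\pi\big(r'_x-r_x+(P'_x-P_x)\cdot V^\pi_{M'}\big)$. By Cauchy–Schwarz, its absolute value is at most
$$H\sum_xd^\pi_xD_x(M,M')\le\sqrt{10H^3\chi B_N/N}\le\eta/2.\qquad∎$$

**Proof of Theorem 3(a) and (b).** For (a), stop as soon as some deterministic policy is $\eta$-optimal throughout $\mathcal C_N$, and output it. The first claim of Lemma 4 shows that this learner is PAC. By the second, with probability at least $3/4$ it has stopped by the first $N\ge40H^3\chi B_N/\eta^2$.

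For (b), use $\delta/2$ in place of $\delta$ and stop at the first $N\ge40H^4A^HB_N/\eta^2$. Output an optimal policy of $\bar M$ with its rewards clipped to $[0,1]$. This model lies in $\mathcal C_N$ whenever $M$ does. Since $\chi\le HA^H$, Lemma 4 shows that the learner is PAC.

For $\alpha\ge1$, the first $N\ge\alpha B_N$ is $O\big(\alpha(L+S|\mathcal X|+|\mathcal X|\log(\alpha|\mathcal X|))\big)$. Together with $\chi\ge H$, this gives both overheads. ∎

One copy of the gadget cannot prove (c), because exploring its labels already costs as much as exploring its cells. We therefore chain $T$ copies. The state remembers the cells but forgets the targets and labels. The ability to steer then multiplies across copies, while the cost of exploring labels does not.

**Proof of Theorem 3(c) and (d).** Let $q$ be the largest power of two with $q^{c_0}\le A$. Take a game of size $n$ from Fact 1 with $t=q$, and repeat labels so that $|\Sigma|=A$. Let $T=\lfloor(H-2)/2\rfloor$. If $H$ is odd, prepend a dummy step.

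*Step 1: the MDP.* Every state has $A$ actions. At the start, one action is *safe*. It has mean reward $1/2+2\eta$ and leads to a chain with one state per step. The other actions *enter* and lead to the empty word.

At a word $w$ of fewer than $T$ cells, action $a$ selects the target $k=a\bmod q$ and starts the gadget. The agent moves to the state $(w,k,i)$ and chooses a label. It then moves to the word $wy$, where $y$ is the resulting cell. Words of length $T$ form the last step. All other mean rewards are $1/2$, so every $\eta$-optimal policy plays safe. For fixed $A$ we have $S=n^{O(T)}$.

*Step 2: if the game has value at most $1/q$, then $\chi\le2HA^22^T$.* By Lemma 3(a), the uniform policy visits a word $w$ of length $t$ with probability at least $\nu^{\otimes t}(w)/2$.

By convexity it suffices to consider deterministic policies. Take one that enters, and let $p_t$ be its law on words of length $t$. Given $w$, it fixes a target and a labeling, so the next cell has some law $p_{k,\ell}$. Lemma 3(c) and induction on $t$ give
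$$\sum_wp_t(w)^2/\nu^{\otimes t}(w)\le2^t.$$
A step consisting of words therefore contributes at most $2A\,2^t$ to the sum defining $\chi$.

At the following step, each visited pair has $d_x=p_t(w)\lambda(i)$ and $\mu_x\ge\nu^{\otimes t}(w)\lambda(i)/(2qA)$. There is one such pair for each $(w,i)$, so this step contributes at most $2qA\,2^t$. The start, the dummy step, and each step of the safe chain contribute at most $A^2$. Since $q\le A$, the claim follows.

*Step 3: if the game has value 1 and $L\ge9$, then every PAC learner stops within $N_0=\lfloor q^TL/(400\eta^2)\rfloor$ rounds with probability less than $1/2$.* The last-step words split into the $q^T$ classes $Y_{k_1}\times\dots\times Y_{k_T}$. By Lemma 3(b), each class is reached with probability 1 by some policy.

Run the learner for at most $N_0$ rounds. Some class is sampled at most $N_0/q^T$ times in expectation. Let $M'$ raise all mean rewards in that class by $4\eta$. In $M'$, playing safe loses $2\eta$.

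Each altered sample has KL divergence at most $86\eta^2$. By the chain rule (Kaufmann, Cappé, and Garivier 2016), the divergence of the transcript under $M$ from that under $M'$ is at most $86L/400<L/4$.

Suppose the learner stops within $N_0$ rounds with probability at least $1/2$. The event that it does so and plays safe has probability at least $1/3$ under $M$, and at most $\delta$ under $M'$. By data processing, the divergence is at least $L/3-\log2\ge L/4$. This is a contradiction.

*Step 4: the reduction.* Suppose an efficient PAC learner has overhead
$$K\le\frac{(q/2)^T}{2000HA^2}, \tag{4}$$
with constants $C$ and $\theta$. Let $m=2H^2A^32^TS$, which bounds $\chi SAH$ in the case of Step 2. Set
$$L=m^{C_1},\qquad\eta=m^{-C_2},\qquad C_1=\lceil3C/\theta\rceil,\qquad C_2=\lceil C(3+C_1)/\theta\rceil.$$
If the game has value at most $1/q$ and $m$ is large, then $\mathrm{Rem}\le L/\eta^2$. The cost is then at most $4KHA^22^TL/\eta^2\le N_0$.

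Simulate the learner for $N_0$ rounds. It stops with probability at least $3/4$ when the value is at most $1/q$, and with probability below $1/2$ when the value is 1. Since $q^T\le S$, the simulation takes time $\mathrm{poly}(m)=n^{O(T)}$. Repeating it decides the problem of Fact 1 with bounded error.

For (c), $T$ is constant and $q\ge A^{1/c_0}/2$. The right side of (4) is thus at least $A^{cH}$ for an absolute $c>0$, once $A$ and $H$ are large.

For (d), fix $A$ so that $q\ge4$, and take $T=\lceil(\log n)^{1/\zeta}\rceil$ and $H=2T+2$. The right side of (4) is $2^{\Omega(T)}$. Also $\log S=O(T^{1+\zeta})$, so $\mathrm{poly}(A,H)\,2^{(\log S)^{1-\zeta}}=2^{o(T)}$. The running time is $n^{\mathrm{polylog}\,n}$. ∎

## 6 Comparison between Different Optimality Conditions

The action gap brackets the fragility.

**Proposition 1.** $\ 2\rho/\Delta\le\Lambda(M,\epsilon)\le2Hb/\Delta$.

*Proof.* For the lower bound, let $x=(s,a)$ attain $\Delta$. Take an everywhere greedy policy that visits $s$ with probability $p>0$, and change its action at $s$ to $a$. The suboptimality is $p\Delta$. Every $d^*\in\mathcal D^*$ has $d^*_x=0$, so $\|d-d^*\|_\epsilon\ge\rho\|d-d^*\|_1\ge2\rho p$.

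For the upper bound, given $\pi$, let $\pi^\dagger$ replace each non-greedy action by a greedy one. Couple the two policies until $\pi$ first takes a non-greedy action. This happens at a state visited by the optimal policy $\pi^\dagger$, so its probability is at most $\mathrm{SubOpt}(d^\pi)/\Delta$. Hence $\|d^\pi-d^{\pi^\dagger}\|_1\le2H\,\mathrm{SubOpt}(d^\pi)/\Delta$. ∎

The upper bound corresponds to condition (1). When $\epsilon H\le\rho$, the two bounds differ by a factor of at most $2H$. So in the range of Theorem 1, the factor $\Omega(H)$ in Theorem 2 is tight for such $\epsilon$.

The hardness disappears when there are no ties and no unvisited states. For $x=(s,a)$, let $z^x$ be the occupancy of playing $a$ at $s$ and then following $\pi^*$, minus the occupancy of following $\pi^*$ from $s$.

**Proposition 2.** *Suppose every state has a unique greedy action and the greedy policy $\pi^*$ visits every state. Then*
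$$\Lambda(M,\epsilon)=\max_{x:\Delta_x>0}\|z^x\|_\epsilon/\Delta_x,$$
*which is computable in polynomial time.*

*Proof.* The performance difference identity, applied to each coordinate reward, gives $d-d^*=\sum_xd_xz^x$. Here $z^x=0$ whenever $\Delta_x=0$. Since $\mathrm{SubOpt}(d)=\sum_xd_x\Delta_x$, sublinearity of $\|\cdot\|_\epsilon$ gives the upper bound. Changing $\pi^*$ only at a maximizing pair attains it. ∎

## 7 Conclusion

Exact recovery under corruption is governed by the change of occupancy per unit of suboptimality. Plain value iteration on robust estimates reaches this threshold, but no efficient test locates it better than the action gap does in the worst case. For learners that must know when to stop, the corresponding loss in samples is exponential in the horizon.

Theorem 1 is asymptotic in $N$, assumes that every pair is sampled, and restricts $\epsilon$. Removing these restrictions remains open. So does the question of whether the loss in Theorem 3 is $S^{\Omega(1)}$.

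## References

Al Marjani, A.; and Proutiere, A. 2021. Adaptive sampling for best policy identification in Markov decision processes. In *ICML*.

Al-Marjani, A.; Tirinzoni, A.; and Kaufmann, E. 2023. Towards instance-optimality in online PAC reinforcement learning. *arXiv:2311.05638*.

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

Boone, V.; and Maillard, O.-A. 2025. The regret lower bound for communicating Markov decision processes. *arXiv preprint*.

Burke, J. V.; and Ferris, M. C. 1993. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5).

Chen, Y.; Zhang, X.; Xie, Q.; and Zhu, X. 2024. Exact policy recovery in offline RL with both heavy-tailed rewards and data corruption. In *AAAI*.

Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive policy portfolios for robust Markov decision processes. *arXiv:2608.17929*.

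Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.

Kone, C.; and Jamieson, K. 2026. Optimal posterior sampling for policy identification in tabular Markov decision processes. *arXiv:2605.03921*.

Lepski, O. V. 1991. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3).

Lund, C.; and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5).

Ma, Y.; Zhang, X.; Sun, W.; and Zhu, X. 2019. Policy poisoning in batch reinforcement learning and control. In *NeurIPS*.

Narang, A.; Wagenmaker, A.; Ratliff, L.; and Jamieson, K. 2024. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. In *NeurIPS*.

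Rakhsha, A.; Radanovic, G.; Devidze, R.; Zhu, X.; and Singla, A. 2020. Policy teaching via environment poisoning: Training-time adversarial attacks against reinforcement learning. In *ICML*.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3).

Song, Z. H.; and Marrero, W. 2026. Flexible near optimal policies under model uncertainty. *arXiv:2611.38300*.

Wagenmaker, A.; and Jamieson, K. 2022. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. In *NeurIPS*.

Wang, X.; Cui, Q.; and Du, S. S. 2022. On gap-dependent bounds for offline reinforcement learning. In *NeurIPS*.

Zhang, X.; Chen, Y.; Zhu, X.; and Sun, W. 2022. Corruption-robust offline reinforcement learning. In *AISTATS*.
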